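\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cH}{\mathcal H}

\title{Learning When-to-Treat Policies without Weak Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A when-to-treat policy follows a subject for $T$ periods and decides when to start one of $K$ treatments. Nie, Brunskill and Wager learn such policies from observational data using scores shared by all policies. With nonparametric propensity estimates, their root-$n$ regret guarantee requires both the treatment effects and the random fluctuations of the value of treatment to vanish as $n$ grows. We remove both requirements whenever the probability of starting treatment lies in a class that can be learned, distribution-free, at a polynomial rate faster than $n^{-1/4}$. The method imputes untreated trajectories by sequential moment matching and places no conditions on the dynamics. The exponent $1/4$ cannot be lowered. When only error bounds on the nuisance estimates are available, we remove the second requirement and prove that the first is necessary. In that setting we reduce the remainder by a factor $T^2$ and, for $K=1$, determine the minimax regret up to universal constants.
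\end{abstract}

\section{Introduction}

Observational records are widely used to learn who should be treated. For a single decision, doubly robust scores give regret of order $n^{-1/2}$ even when the nuisance functions converge slowly \cite{AW,ZAW}. Often, however, the main question is one of timing. A physician who follows a slowly progressing disease may begin therapy at any visit, but can begin only once.

Nie, Brunskill and Wager \cite{NBW}, henceforth NBW, proposed the advantage doubly robust (ADR) estimator for this problem. Its nuisance components are universal: they are fitted once and then serve every policy. The price is a weak-signal assumption. In a fixed population with nonzero treatment effects, their regret bound decays no faster than the propensity error. If every nuisance converges at rate $n^{-1/3}$, for instance, the bound is of order $n^{-1/3}$.

This paper determines when that price must be paid. We view the start of treatment as censoring the subject's untreated trajectory, and correct for the censoring with forecasts of the missing part. This leads to three results.
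\begin{enumerate}
\item Suppose that the hazard of starting treatment lies in a known class that is learnable at rate $n^{-\beta}$ with $\beta>1/4$, and is estimated at such a rate. Then the weak-signal assumption can be deleted. One set of imputed trajectories serves all policies, and no transition law or continuation value needs to be estimable.
\item Without such a class, we prove a finite-sample bound under weaker assumptions than those of NBW. It dispenses with one of their two signal conditions, improves the worst-case leading term from order $T/\sqrt n$ to $\sqrt{T/n}$, and removes the factor $T^2$ from the remainder.
\item For $K=1$, every term in the second result is necessary. The first result fails for every $\beta<1/4$.
\end{enumerate}
Section \ref{sec:method} describes the method, and Section \ref{sec:related} relates it to earlier work. The guarantees are in Section \ref{sec:bounds}, with proofs in the appendix.

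\section{Policy Learning with Censored Untreated Trajectories}
\label{sec:method}

\subsection{Setup and Notation}

Subjects are i.i.d., with states $S_{1:T}$, actions $A_t\in\{0,\dots,K\}$ and a final outcome $Y$. Action $0$ means waiting, and a treatment is kept once it has started. Let $\sigma$ be the starting time, with $\sigma=T+1$ for subjects who are never treated. Write $R_t=\one\{\sigma\ge t\}$, $D_t=\one\{\sigma=t\}$ and
\[
e_{t,k}=\mathbb P(A_t=k\mid S_{1:t},\sigma\ge t),\qquad
h_t=\sum_{k=1}^K e_{t,k},\qquad G_t=\prod_{u<t}(1-h_u).
\]
Unless stated otherwise, $1\le t\le T$ and $1\le k\le K$. We call $\lambda_t=Th_t$ the scaled hazard.

\begin{assu}[Consistency and sequential ignorability]\label{a1}
The observed states and outcome are the potential ones for the actions taken. Given $(S_{1:t},A_{1:t-1})$, the action $A_t$ is independent of the later potential states and outcomes.
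\end{assu}

\begin{assu}[Overlap and boundedness]\label{a2}
We have $T\ge2$, $|Y|\le M$, $e_{t,k}\ge\eta/T$ for some $\eta>0$, and $h_t\le1/T$.
\end{assu}

These are the conditions of NBW. They imply $G_t\ge(1-1/T)^T\ge1/4$.

A \emph{path} $H=(S_{1:T},Y^0)$ lists the states and outcome of a subject who is never treated. Denote its law by $P_0$, the expectation by $\E_0$, and the $L_2(P_0)$ norm by $\|\cdot\|$. Our procedures use only $(S_{1:\sigma\wedge T},\sigma,A_{\sigma\wedge T},Y)$. By factorizing their law, we may regard these data as generated in the following way.

Draw $H\sim P_0$. Given $H$, start treatment $k$ at time $t$ with probability $e_{t,k}(S_{1:t})$, unless treatment has already started. If $\sigma\le T$, draw $Y$ from its conditional law given $(S_{1:\sigma},\sigma,A_\sigma)$; otherwise put $Y=Y^0$. We call $H$ together with these draws a \emph{record}. The whole path is observed when $R_{T+1}=1$.

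A policy maps a path to a decision $\pi(H)=(\tau_\pi,W_\pi)$. Here $\tau_\pi\le T+1$ is a stopping time of the states, and the treatment $W_\pi$ is determined at that time ($W_\pi=0$ if $\tau_\pi=T+1$). Let $\mu_{t,k}=\E[Y\mid S_{1:t},\sigma=t,A_t=k]$. By the g-formula \cite{R86}, the value of $\pi$ is
\[
V_\pi=\E_0\big[\one\{\tau_\pi\le T\}\,\mu_{\tau_\pi,W_\pi}+\one\{\tau_\pi=T+1\}\,Y^0\big].
\]
Regret in a class $\Pi$ is $\Reg(\pi)=\sup_{\pi'\in\Pi}V_{\pi'}-V_\pi$. With $\mu_{T+1,k}=\E_0[Y^0\mid S_{1:T}]$, define the value of starting in the next period, the local advantage and the fluctuation by
\[
\mu^{\rm next}_{t,k}=\E_0[\mu_{t+1,k}\mid S_{1:t}],\qquad
\delta_{t,k}=\mu_{t,k}-\mu^{\rm next}_{t,k},\qquad
\delta^+_{t,k}=\mu_{t+1,k}-\mu^{\rm next}_{t,k}.
\]

We split the data into three folds of size $n$. The training fold yields estimates $\hat\mu_{t,k}\in[-M,M]$ and $\hat e_{t,k}\in[\eta/T,1/T]$; clipping to these ranges can only reduce their errors. We condition on this fold, except in Corollary \ref{coro}. Averages over the auxiliary and evaluation folds are written $P_n'$ and $P_n$. Set
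\[
\hat h_t=\min\Big\{\frac1T,\sum_k\hat e_{t,k}\Big\},\qquad
\hat\lambda_t=T\hat h_t,\qquad \hat G_t=\prod_{u<t}(1-\hat h_u)\ge\frac14 .
\]
The nuisance errors and the signal size are
\begin{gather*}
r_e^2=\frac1{KT}\sum_{t,k}\Big\|\frac1{\hat e_{t,k}}-\frac1{e_{t,k}}\Big\|^2,\qquad
r_\mu^2=\frac1{KT}\sum_{t,k}\|\hat\mu_{t,k}-\mu_{t,k}\|^2,\\
\rho^2=\frac1T\sum_t\|\hat\lambda_t-\lambda_t\|^2,\qquad
s^2=\frac1{KT}\sum_{t,k}\|\delta_{t,k}\|^2 .
\end{gather*}
We show in \eqref{eq:basic} that $\rho\le\sqrt K r_e/T$.

Finally, let $d_Q(\pi,\pi')=Q\{\pi(H)\ne\pi'(H)\}$. Let $N(u)$ be the largest size, over all laws $Q$, of a subset of $\Pi$ whose pairwise distances exceed $u$. We assume that
\[
\kappa=1+\int_0^1\sqrt{\log N(u^2)}\,du<\infty .
\]
A finite set that is separated under $Q$ is also separated under some empirical measure. Hence $\kappa\le1+\sqrt2\,\kappa(\Pi)$, where $\kappa(\Pi)$ is the Hamming entropy integral of NBW. The letters $C,c$ denote positive universal constants, and suprema are assumed measurable.

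\subsection{Existing Methods}

Inverse propensity weighting uses no policy-specific regression, but its bias is in general of first order in the propensity error. The usual doubly robust estimator \cite{RRZ,ZTLD,JL} has second-order bias, but needs estimates of the continuation values of each policy.

ADR instead sums weighted estimates of the advantages $\delta_{t,k}$. NBW assume, uniformly in $t$ and $k$, root mean squared errors $O(n^{-\kappa_e})$ for the inverse propensities and $O(n^{-\kappa_\mu})$ for $\mu$ and $\mu^{\rm next}$. They also assume root mean squares $O(n^{-\kappa_\delta})$ for $\delta$ and $O(n^{-\kappa_\gamma})$ for $\delta^+$. For large $n$ and fixed confidence, their Theorem 7 gives regret of order
\begin{equation}\label{eq:nbw}
\kappa\sqrt{V^*/n}
+KT^2\,n^{-\min\{1/2+\kappa_e,\ 1/2+\kappa_\mu,\ \kappa_e+\kappa_\mu,\ \kappa_e+\kappa_\delta,\ \kappa_e+\kappa_\gamma\}},
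\end{equation}
where $V^*$ is the largest second moment of a difference of oracle ADR scores. Besides the familiar condition $\kappa_e+\kappa_\mu>1/2$, their root-$n$ corollary needs the weak-signal conditions
\begin{equation}\label{eq:weak}
\kappa_e+\kappa_\delta>1/2,\qquad \kappa_e+\kappa_\gamma>1/2 .
\end{equation}
Their mean squares are taken under the sampling law. Since $G_t\ge1/4$, their assumptions imply $\E r_e^2=O(n^{-2\kappa_e})$, $\E r_\mu^2=O(n^{-2\kappa_\mu})$ and $s=O(n^{-\kappa_\delta})$, with no loss in $K$ or $T$.

\subsection{Policy Learning by Sequential Imputation}

Let $f_\pi(H)$ equal $\hat\mu_{\tau_\pi,W_\pi}$ if $\tau_\pi\le T$, and $Y^0$ otherwise. Define
\[
\xi_\pi=\one\{\sigma\le T,\ \pi(H)=(\sigma,A_\sigma)\}\,
\frac{Y-\hat\mu_{\sigma,A_\sigma}}{\hat G_\sigma\,\hat e_{\sigma,A_\sigma}},
\qquad w_t=\frac{R_t}{\hat G_t},\qquad v_t=\frac{R_t}{\hat G_{t+1}} .
\]
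The residual $\xi_\pi$ is observable, because $\tau_\pi$ is a stopping time. An oracle who saw every path could use $\tilde V_\pi=P_n[f_\pi(H)+\xi_\pi]$. We instead give each subject still untreated at time $t$ a forecast $q_t(\pi)$ of $f_\pi(H)$, and use
\begin{equation}\label{eq:est}
\hat V_\pi=P_n\Big[\xi_\pi+w_{T+1}f_\pi(H)+\sum_t(w_t-w_{t+1})\,q_t(\pi)\Big].
\end{equation}
This is the standard augmented weighting form \cite{RRZ}. What matters is the choice of forecasts, which is guided by the following identity.

\begin{lemm}\label{l:dec}
For any forecasts, $\hat V_\pi=\tilde V_\pi+U_\pi+B_\pi$, where
\begin{align*}
U_\pi&=\sum_tP_n\big[v_t(D_t-h_t)\{q_t(\pi)-f_\pi(H)\}\big],\\
B_\pi&=\sum_tP_n\big[v_t(h_t-\hat h_t)\{q_t(\pi)-f_\pi(H)\}\big].
\end{align*}
\end{lemm}
\begin{proof}
We have $w_{T+1}+\sum_t(w_t-w_{t+1})=w_1=1$. Therefore
\[
\hat V_\pi-\tilde V_\pi=\sum_tP_n[(w_t-w_{t+1})\{q_t(\pi)-f_\pi(H)\}].
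\]
Now substitute $w_t-w_{t+1}=v_t(D_t-\hat h_t)$.
\end{proof}

If the forecasts are fixed before the time-$t$ actions are seen, then $U_\pi$ is a sum of martingale differences. We consider two ways to control the bias $B_\pi$.

\paragraph{Plug-in forecasts.}
Take $q_t(\pi)=\hat\mu_{\tau_\pi,W_\pi}$ if $\tau_\pi\le t$, and $q_t(\pi)=\hat\mu_{t,1}$ otherwise. These forecasts need no estimate of $\mu^{\rm next}$.

\paragraph{Balanced forecasts.}
For $B_\pi$ to be small, the forecast errors need only be nearly orthogonal to the hazard error. Let $\cH_t$ be a class of $[0,1]$-valued functions of $S_{1:t}$, which serves as a model for $\lambda_t$. For $g\in\cH_t-\hat\lambda_t$, the never-treated subjects of the auxiliary fold supply the target moments
\[
\hat\Theta_t(g,\pi)=P_n'\Big[\frac{w_{T+1}}{1-\hat h_t}\,g(S_{1:t})f_\pi(H)\Big].
\]
We assign an artificial path $z^{(i)}$, with outcome in $[-M,M]$, to each evaluation subject with $R_t^{(i)}=1$. It need not extend that subject's history. Given a finite set of policies $\hat\Pi$, the imbalance of the assignment is
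\begin{equation}\label{eq:loss}
\ell_t(z)=\sup_{g\in\cH_t-\hat\lambda_t}\ \max_{\pi\in\hat\Pi}
\Big\{\big|P_n[v_t\,g(S_{1:t})f_\pi(z)]-\hat\Theta_t(g,\pi)\big|-M\,P_n'[R_{T+1}g^2]\Big\}.
\end{equation}
The key observation is that the unobserved true paths have small imbalance for all policies at once. A good assignment therefore exists, however complicated the dynamics are.

\begin{algo}\label{alg}
Put $\varepsilon_0=\kappa\sqrt{T/(\eta n)}$.
\begin{enumerate}
\item Let $\hat d(\pi,\pi')=P_n'[R_{T+1}\one\{\pi(H)\ne\pi'(H)\}]$. Choose a maximal set $\hat\Pi\subseteq\Pi$ whose pairwise $\hat d$-distances exceed $\varepsilon_0$.
\item Use either the plug-in or the balanced forecasts. For the latter, find at each $t$ an assignment $z_t$ that minimizes $\ell_t$ to within $M/n$, and set $q_t^{(i)}(\pi)=f_\pi(z_t^{(i)})$.
\item Return a maximizer $\hat\pi$ of \eqref{eq:est} over $\hat\Pi$.
\end{enumerate}
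\end{algo}

The grid has at most $N(\varepsilon_0)$ elements. The vectors $(f_\pi(z))_{\pi\in\hat\Pi}$ thus lie in a bounded finite-dimensional set, and the minimization can be restricted to finitely many paths. We do not claim that it takes polynomial time.

\section{Related Work}
\label{sec:related}

The closest work is NBW, from which we take the problem, the overlap scaling and the aim of using universal nuisances. For general dynamic regimes, Sakaguchi obtains root-$n$ regret by inverse weighting with known or parametric propensities \cite{S21}, and by doubly robust backward induction \cite{S24}. The latter result concerns a product of stagewise classes that are correctly specified after the first stage, and it needs convergence rates for policy-dependent $Q$-functions. Our class $\Pi$ may be misspecified and may share parameters across time.

The idea of choosing free augmentation values on the evaluation sample, so as to match moments from an auxiliary sample, is due to Wang and Shah \cite{WS}. They use it for average treatment effects with sparse logistic propensities. Gu, Yin, Cai and Fan \cite{GYCF} and Gu \cite{Gu} develop related calibrations for general function classes, and Hu and Simchi-Levi \cite{HS} prove matching lower bounds in the partial linear model. These papers estimate a fixed parameter in a single period. Here the free values are whole paths, they must serve every policy, and they are chosen adaptively over $T$ rounds.

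Reusing trajectories across policies goes back at least to \cite{KMN}, where they come from a simulator. Calibrating one predictor against a class of propensity functions appears in \cite{Kim}. Longitudinal balancing weights \cite{KS,VB} rely on models for the outcome regressions.

Our lower bounds use the random-sign mixtures of Robins et al.\ \cite{RTLV}, and the exponent $1/4$ corresponds to their smoothness threshold when one nuisance has no smoothness. The formulation in which only error bounds are known comes from \cite{BKW,JS}. Deducing entropy bounds from learning rates is a classical use of Fano's inequality \cite{YB}.

\section{Regret Bounds}
\label{sec:bounds}

We first study the oracle, and then the two other terms in Lemma \ref{l:dec}. For $x\ge1$, put
\[
\varepsilon=(\kappa+\sqrt x)\sqrt{T/(\eta n)} .
\]
Write $\bar\pi$ for a $\hat d$-nearest grid point to $\pi$. Lemmas \ref{l:or}--\ref{l:bal} are stated under Assumptions \ref{a1} and \ref{a2}.

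\begin{lemm}\label{l:or}
If $\varepsilon\le1$ and $Kr_e^2\le T$, then with probability at least $1-3e^{-x}$,
\[
\sup_{\pi\in\Pi}|V_\pi-V_{\bar\pi}|\le CM\varepsilon,\qquad
\max_{\pi\in\hat\Pi}|\tilde V_\pi-V_\pi|\le CM\varepsilon+8Kr_er_\mu .
\]
\end{lemm}

\begin{lemm}\label{l:noise}
For either choice of forecasts, $\sup_{\pi\in\Pi}|U_\pi|\le CM\varepsilon$ with probability at least $1-e^{-x}$.
\end{lemm}

\begin{lemm}\label{l:plug}
For plug-in forecasts, with probability at least $1-e^{-x}$,
\[
\sup_{\pi\in\Pi}|B_\pi|\le CM\varepsilon+8Kr_e\big(r_\mu+\min\{s,M/T\}\big).
\]
\end{lemm}

For balanced forecasts, the signal size is replaced by the approximation error and the complexity of the hazard model.

\begin{assu}[Hazard model]\label{a3}
There are $a\in[0,1]$, $\zeta>0$ and $\lambda_t^\circ\in\cH_t$ such that, for all $t$, $\|\lambda_t^\circ-\lambda_t\|\le a$ and
\[
\E\sup_{\lambda\in\cH_t:\ \|\lambda-\lambda_t^\circ\|\le u}
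\Big|\frac1n\sum_{i=1}^n\omega_i(\lambda-\lambda_t^\circ)(H^{(i)})\Big|\le u\zeta
\qquad\text{for all }u\ge\zeta .
\]
Here the $H^{(i)}\sim P_0$ and the uniform signs $\omega_i$ are all independent.
\end{assu}

The algorithm uses neither $a$ nor $\zeta$, and $\hat\lambda_t$ need not lie in $\cH_t$.

\begin{lemm}\label{l:bal}
For balanced forecasts under Assumption \ref{a3}, with probability at least $1-e^{-x}$,
\[
\max_{\pi\in\hat\Pi}|B_\pi|\le CM(\varepsilon+\rho^2+\zeta^2+a).
\]
\end{lemm}

These lemmas yield the main result.

\begin{theo}\label{main}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and that $Kr_e^2\le T$. For every $n$ and $x\ge1$, with probability at least $1-5e^{-x}$, Algorithm \ref{alg} satisfies
\[
\Reg(\hat\pi)\le C\Big\{M(\kappa+\sqrt x)\sqrt{\frac T{\eta n}}+Kr_er_\mu+\mathcal B\Big\},
\]
where
\[
\mathcal B=\begin{cases}
Kr_e\min\{s,M/T\}&\text{for plug-in forecasts},\\
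M(\rho^2+\zeta^2+a)&\text{for balanced forecasts, under Assumption \ref{a3}}.
\end{cases}
\]
If $\varepsilon\le1$, the same bound holds for $\sup_{\pi\in\Pi}|\hat V_{\bar\pi}-V_\pi|$.
\end{theo}

Assumption \ref{a3} follows from any sufficiently fast distribution-free learning guarantee. Call a class $\cH$ of $[\eta,1]$-valued functions \emph{learnable with exponent $\beta$} if some estimator satisfies
\[
\E\|\hat\lambda-\lambda\|_{L_2(Q)}^2\le Lm^{-2\beta}
\]
for a constant $L$, every $\lambda\in\cH$, every finitely supported $Q$ and every $m\ge1$. The estimator sees $m$ independent covariates $X\sim Q$, each with a Bernoulli$(\lambda(X)/T)$ response.

\begin{lemm}\label{l:learn}
Suppose that $\lambda_t\in\cH_t$ and that each $\cH_t$ is learnable with exponent $\beta\in(1/4,1/2)$. Then Assumption \ref{a3} holds with $a=0$ and $\zeta=C'n^{-\beta}$, where $C'$ depends only on $L,\eta,\beta$.
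\end{lemm}

\begin{coro}\label{coro}
Fix $T,K,M,\eta$ and $\Pi$. Let Assumptions \ref{a1} and \ref{a2} hold, and let $r_e=O_P(n^{-\kappa_e})$ and $r_\mu=O_P(n^{-\kappa_\mu})$, with $\kappa_e>0$ and $\kappa_e+\kappa_\mu>1/2$. Then
\[
\Reg(\hat\pi)\le CM(\kappa+\sqrt x)\sqrt{T/(\eta n)}
\]
with probability at least $1-5e^{-x}-o(1)$ in each of the following cases.
\begin{enumerate}
\item[(i)] The forecasts are balanced, $\kappa_e>1/4$, and each $\lambda_t$ lies in a fixed class $\cH_t$ that is learnable with an exponent above $1/4$.
\item[(ii)] The forecasts are plug-in, and $s=O(n^{-\kappa_\delta})$ with $\kappa_e+\kappa_\delta>1/2$.
\end{enumerate}
\end{coro}

Case (i) uses neither condition in \eqref{eq:weak}. In the example from the introduction it improves $n^{-1/3}$ to $n^{-1/2}$, provided that the hazard rate is distribution-free. Case (ii) drops the second condition in \eqref{eq:weak} and adds no assumption.

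We next show that neither case can be pushed further. A \emph{learner} is any rule, possibly randomized, that selects a member of $\Pi$ from $n$ trajectories and the supplied nuisance estimates.

\begin{theo}\label{lower}
Let $K=1$ and $\eta\le1/8$. All distributions below satisfy Assumptions \ref{a1} and \ref{a2}.
\begin{enumerate}
\item[(a)] Let $d\ge1$ be an integer, and let the positive numbers $\bar r_e,\bar r_\mu,\bar s$ satisfy
\[
\bar r_e\le\sqrt T,\quad \bar r_\mu\le M/\sqrt T,\quad
\bar s\ge\bar r_e\bar r_\mu,\quad
\min\{\bar r_\mu,\bar s\}\ge M\sqrt{Td/(\eta n)} .
\]
There is a class of $2^d$ policies with the following property. For every learner, there are a distribution and deterministic nuisance estimates with $r_e\le\bar r_e$, $r_\mu\le\bar r_\mu$ and $s\le\bar s$ such that
\[
\E\Reg(\hat\pi)\ge c\Big\{M\sqrt{\frac{Td}{\eta n}}+\bar r_e\bar r_\mu+\bar r_e\min\{\bar s,M/T\}\Big\}.
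\]
The last term alone is a lower bound whenever $\bar r_e\le T$, even if $\mu$ and $\mu^{\rm next}$ are known and $\delta^+=0$.
\item[(b)] Let $T=2$ and $0<\beta<1/4$. There are two policies and fixed classes $\cH_1,\cH_2$, learnable with exponent $\beta$, such that the following holds for all large $n$. Every learner has $\E\Reg(\hat\pi)\ge cMn^{-2\beta}$ under some distribution with $\lambda_t\in\cH_t$. This remains true when $\mu$ and $\mu^{\rm next}$ are known and $r_e\le2n^{-2\beta}$.
\end{enumerate}
\end{theo}

A class of $2^d$ policies has $\kappa\le1+\sqrt d$. Integrating the tail bound in Theorem \ref{main} therefore shows that the display in (a) is the minimax regret, up to universal constants. The side conditions say that the nuisance errors are moderate, that the outcome estimate is no better than parametric, and that the effects are large enough to detect.

\paragraph{Comparison of leading terms.}
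The variance $V^*$ in \eqref{eq:nbw} can be of order $M^2T^2/\eta$ with only two policies. Take $K=1$, $\eta\le1/4$, constant hazard $p=2\eta/T$, independent uniform signs $S_t$, and $Y=MS_\sigma\one\{\sigma\le T\}$. Then $\mu_{t,1}=MS_t$ and $\mu^{\rm next}_{t,1}=0$. Compare starting at once with never starting. On the event $2\le\sigma\le T$, which has probability of order $\eta$, the coefficient of $S_\sigma$ in the ADR score has magnitude at least $M(1/p-1)$. In this example our leading term is smaller by a factor of order $\sqrt T$.

More generally, the ADR score has slope $1/(G_\sigma e_{\sigma,A_\sigma})$ in $Y$ when treatment starts as the policy prescribes. Suppose that the outcome noise is of order $M$, the propensities are of order $\eta/T$, and $\Pi$ contains never treating and a policy that treats a constant fraction of subjects. Then $V^*\gtrsim M^2T/\eta$, so our leading term is of no larger order. Our bound does not adapt to low noise, however, and in that case the leading term of \eqref{eq:nbw} can be smaller. We also leave open the boundary $\beta=1/4$ and the sharp dependence of the remainder on $K$.

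\section{Imputation with a Terminal State}

NBW also allow an absorbing state, such as death, in which treatment cannot start and the outcome is a known function of the history. Their extension of ADR estimates the probability of entering this state. They give no regret bound for it, and they leave robustness to errors in that estimate as an open problem.

Algorithm \ref{alg} needs no such estimate. Restrict $\Pi$ to policies that never start in the terminal state, and require $e_{t,k}\ge\eta/T$ only outside it. At terminal histories, set $\hat e_{t,k}=e_{t,k}=0$, count the inverse propensity error as zero, and let $\hat\mu_{t,k}=\mu_{t,k}$ be the known outcome. The proofs of Lemmas \ref{l:dec}--\ref{l:bal} use the lower bound on propensities only where a policy starts treatment. Theorem \ref{main} therefore holds unchanged.

\appendix
\section{Proofs}

We begin with three sets of preliminary bounds.

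\paragraph{Nuisance errors.}
Let $E_e=\max_{t,k}|1/\hat e_{t,k}-1/e_{t,k}|$ and $E_\mu=\max_{t,k}|\hat\mu_{t,k}-\mu_{t,k}|$. Let $\Lambda=\sum_t|\hat h_t-h_t|$ and $L_t=G_t/\hat G_t\le4$. Since $\hat e_{t,k}\le1/T$ and $h_t\le1/T$,
\[
|\hat h_t-h_t|\le\sum_ke_{t,k}\hat e_{t,k}\Big|\frac1{\hat e_{t,k}}-\frac1{e_{t,k}}\Big|
\le\frac1{T^2}\max_k\Big|\frac1{\hat e_{t,k}}-\frac1{e_{t,k}}\Big| .
\]
Also $|G_t-\hat G_t|\le\Lambda$. Bounding squared maxima by sums of squares, we obtain
\begin{equation}\label{eq:basic}
\begin{gathered}
\|E_e\|\le\sqrt{KT}\,r_e,\qquad \|E_\mu\|\le\sqrt{KT}\,r_\mu,\qquad
\|\Lambda\|\le\rho\le\sqrt K\,r_e/T,\\
|L_t-1|\le4\Lambda\quad(t\le T+1),\qquad |e_{t,k}/\hat e_{t,k}-1|\le E_e/T .
\end{gathered}
\end{equation}

\paragraph{Bounded processes.}
Fix paths $z_i$ and functions $\phi_i$ of a decision, with $|\phi_i|\le b_i$. For independent uniform signs $\omega_i$,
\begin{equation}\label{eq:dudley}
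\E\sup_{\pi\in\Pi}\Big|\sum_i\omega_i\phi_i(\pi(z_i))\Big|\le C\kappa\Big(\sum_ib_i^2\Big)^{1/2}.
\end{equation}
Indeed, let $Q$ put mass proportional to $b_i^2$ on $z_i$. The coefficient vectors of $\pi$ and $\pi'$ are at Euclidean distance at most $2\{d_Q(\pi,\pi')\sum_ib_i^2\}^{1/2}$, and Dudley's entropy bound applies.

Now let $\phi$ be a function of a record $O$ and a decision, with $|\phi|\le b$. By symmetrization, \eqref{eq:dudley} and McDiarmid's inequality, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:unif}
\sup_{\pi\in\Pi}|(P_n-\E)\phi(O,\pi(H))|\le Cb(\kappa+\sqrt x)/\sqrt n\le Cb\varepsilon .
\end{equation}
The same holds for functions of a pair of policies, because products of covers cover the pairs.

\paragraph{Chaining with mixed tails.}
We use the following consequence of \cite[Theorem 3.5]{Dirksen}. Let $(X_j)$ be a process on a finite set with pseudometrics $d_1,d_2$. Suppose that
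\[
\mathbb P\{|X_j-X_{j'}|>\sqrt y\,d_2(j,j')+y\,d_1(j,j')\}\le2e^{-y}\qquad(y>0).
\]
Let $N_1,N_2$ be the covering numbers and $\Delta_1,\Delta_2$ the diameters. Then for any fixed $j'$ and $x\ge1$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:mixed}
\max_j|X_j-X_{j'}|\le C\Big\{\int_0^\infty\big(\sqrt{\log N_2(u)}+\log N_1(u)\big)du+\sqrt x\,\Delta_2+x\Delta_1\Big\}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:or}]
By maximality, $\hat d(\pi,\bar\pi)\le\varepsilon_0$. For any fixed pair of policies, $\E\hat d\ge d_{P_0}/4$. Applying \eqref{eq:unif} to pairs on the auxiliary fold gives $d_{P_0}(\pi,\bar\pi)\le C\varepsilon$ for all $\pi$. The first claim follows, since $|V_\pi-V_{\pi'}|\le2Md_{P_0}(\pi,\pi')$.

For the second claim, write $(\tau,W)=\pi(H)$. Conditioning on $H$ gives
\[
\E\tilde V_\pi-V_\pi=\E_0\Big[\one\{\tau\le T\}\Big(L_\tau\frac{e_{\tau,W}}{\hat e_{\tau,W}}-1\Big)(\mu_{\tau,W}-\hat\mu_{\tau,W})\Big].
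\]
By \eqref{eq:basic}, this is at most $\E_0[(4E_e/T+4\Lambda)E_\mu]\le8Kr_er_\mu$ in absolute value. By \eqref{eq:unif}, $\sup_\pi|(P_n-\E)f_\pi|\le CM\varepsilon$.

It remains to bound $X_\pi=(P_n-\E)\xi_\pi$ on $\hat\Pi$. We condition on the auxiliary fold. Put $\chi=1+E_e/T$, so that $\E_0\chi\le1+r_e\sqrt{K/T}\le2$. We have
\[
|\xi_\pi|\le8MT/\eta,\qquad \E[\xi_\pi^2\mid H]\le64M^2(T/\eta)\chi .
\]
Moreover, $\xi_\pi=\xi_{\pi'}$ when $\pi(H)=\pi'(H)$. If $Q$ has density $\chi/\E_0\chi$ with respect to $P_0$, it follows that
\[
\E(\xi_\pi-\xi_{\pi'})^2\le CM^2(T/\eta)\,d_Q(\pi,\pi').
\]
Adjoin an index with $\xi=0$, at $d_Q$-distance one from all others. By Bernstein's inequality, \eqref{eq:mixed} applies with
\[
d_2=CM\sqrt{Td_Q/(\eta n)},\qquad d_1(\pi,\pi')=CMT(\eta n)^{-1}\one\{\pi\ne\pi'\}.
\]
It gives
\[
\max_{\pi\in\hat\Pi}|X_\pi|\le CM\varepsilon+\frac{CMT}{\eta n}\{\log N(\varepsilon_0)+x\}.
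\]
Since $N$ is nonincreasing, $\varepsilon_0\log N(\varepsilon_0)\le\kappa^2$. The last term is thus at most $CM(\varepsilon_0+\varepsilon^2)\le CM\varepsilon$. We have used three events, each failing with probability at most $e^{-x}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:noise}]
Let $\mathcal G_t$ be generated by the auxiliary fold, all evaluation paths $H^{(i)}$, and the indicators $D_u^{(i)}$ with $u<t$. Given $\mathcal G_t$, the $D_t^{(i)}$ are independent Bernoulli variables with means $R_t^{(i)}h_t^{(i)}\le1/T$.

Each of $q_t^{(i)}(\pi)$ and $f_\pi(H^{(i)})$ has the form $\phi_i(\pi(z_i))$, where $|\phi_i|\le M$ and $(\phi_i,z_i)$ is $\mathcal G_t$-measurable. For balanced forecasts, this holds because \eqref{eq:loss} uses no evaluation-fold action from time $t$ onward.

Let $U_t^*$ be the supremum over $\Pi$ of the absolute value of the $t$-th summand of $U_\pi$. Symmetrize conditionally on $\mathcal G_t$, and apply \eqref{eq:dudley} with $b_i=4MD_t^{(i)}$ to the two parts separately. This gives
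\[
\E[U_t^*\mid\mathcal G_t]\le\frac{CM\kappa}n\,
\E\Big[\Big(\sum_iD_t^{(i)}\Big)^{1/2}\,\Big|\,\mathcal G_t\Big]\le\frac{CM\kappa}{\sqrt{nT}} .
\]
Changing one $D_t^{(i)}$ changes $U_t^*$ by at most $8M/n$. By the bounded differences inequality,
\[
\E\big[\exp\{y(U_t^*-\E[U_t^*\mid\mathcal G_t])\}\mid\mathcal G_t\big]\le\exp(8y^2M^2/n).
\]
Since $U_t^*$ is $\mathcal G_{t+1}$-measurable, we may iterate this over $t$. Chernoff's bound then gives $\sum_tU_t^*\le CM(\kappa+\sqrt x)\sqrt{T/n}$ with probability at least $1-e^{-x}$. This suffices, as $\eta\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:plug}]
Here $B_\pi$ is the average of a function of $(O,\pi(H))$ that is bounded by $8M$. By \eqref{eq:unif}, it suffices to bound its mean,
\[
\E B_\pi=\sum_t\E_0\Big[\frac{G_t}{\hat G_{t+1}}(h_t-\hat h_t)\,b_t\Big],\qquad
b_t=\one\{\tau_\pi>t\}\,\E_0[\hat\mu_{t,1}-f_\pi\mid S_{1:t}].
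\]
Let $\nu_t=\E_0[Y^0\mid S_{1:t}]$ and $\nu_{T+1}=Y^0$. Let $\Sigma=\max_k\sum_u|\delta_{u,k}|$, so that $\|\Sigma\|\le\sqrt K\,Ts$. Telescoping gives
\[
|\mu_{t,k}-\nu_t|=\Big|\E_0\Big[\sum_{u=t}^T\delta_{u,k}\,\Big|\,S_{1:t}\Big]\Big|\le\E_0[\Sigma\mid S_{1:t}].
\]
Thus $\|\hat\mu_{t,1}-\nu_t\|\le\|E_\mu\|+\|\Sigma\|$. Jensen's inequality on each event $\{\tau_\pi=u\}$ gives the same bound for $\|f_\pi-\nu_{\tau_\pi}\|$. By optional stopping, $\E_0[\nu_{\tau_\pi}\mid S_{1:t}]=\nu_t$ on $\{\tau_\pi>t\}$. Therefore
\[
\|b_t\|\le2\min\{M,\ \sqrt{KT}\,r_\mu+\sqrt K\,Ts\}.
\]
Finally, $G_t/\hat G_{t+1}\le4$ and $\sum_t\|h_t-\hat h_t\|\le\rho\le\sqrt Kr_e/T$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bal}]
\emph{Step 1: comparison with the true paths.}
Let $g_t=\lambda_t^\circ-\hat\lambda_t$. Let $\ell_t^*$ be \eqref{eq:loss} evaluated at $z^{(i)}=H^{(i)}$, with $\hat\Pi$ enlarged to $\Pi$. Then $\ell_t(z_t)\le\ell_t^*+M/n$. For $\pi\in\hat\Pi$, both $P_n[v_tg_tf_\pi(z_t)]$ and $P_n[v_tg_tf_\pi(H)]$ are therefore within
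\[
\ell_t^*+M/n+MP_n'[R_{T+1}g_t^2]
\]
of $\hat\Theta_t(g_t,\pi)$. Writing $T(h_t-\hat h_t)=g_t+(\lambda_t-\lambda_t^\circ)$, we get
\[
\max_{\pi\in\hat\Pi}|B_\pi|\le\Xi:=\frac2T\sum_t
\Big\{\ell_t^*+\frac Mn+MP_n'[R_{T+1}g_t^2]+4MP_n|\lambda_t-\lambda_t^\circ|\Big\}.
\]
The variable $\Xi$ involves neither the grid nor the imputations. It is a function of $2n$ independent records, and changing one record changes it by at most $CM/n$. Hence $\Xi\le\E\Xi+CM\sqrt{x/n}$ with probability at least $1-e^{-x}$. Since $T^{-1}\sum_t\|g_t\|^2\le2\rho^2+2a^2$ and $a\le1$, it suffices to prove
\begin{equation}\label{eq:goal}
\E\ell_t^*\le CM\big(\rho^2+\zeta^2+\|g_t\|^2+\kappa/\sqrt n\big).
\end{equation}

\emph{Step 2: the targets have second-order bias.}
For fixed $g$ and $\pi$, \eqref{eq:basic} gives
\begin{align*}
\big|\E[v_tgf_\pi(H)]-\E\hat\Theta_t(g,\pi)\big|
&=\Big|\E_0\frac{(L_t-L_{T+1})\,gf_\pi}{1-\hat h_t}\Big|\\
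&\le16M\rho\|g\|\le M\|g\|^2/8+512M\rho^2 .
\end{align*}
Also $\E[R_{T+1}g^2]\ge\|g\|^2/4$. Consequently,
\[
\ell_t^*\le512M\rho^2+\sup_{g\in\cH_t-\hat\lambda_t}\{F(g)-M\|g\|^2/8\},
\]
where
\[
F(g)=\sup_\pi|(P_n-\E)v_tgf_\pi|
+\sup_\pi\Big|(P_n'-\E)\frac{w_{T+1}gf_\pi}{1-\hat h_t}\Big|
+M|(P_n'-\E)R_{T+1}g^2| .
\]

\emph{Step 3: localization.}
Let $u_j=2^j(\zeta+\|g_t\|+n^{-1/4})$ for $j\ge0$. Let $F_j$ be the supremum of $F(g)$ over those $g\in\cH_t-\hat\lambda_t$ with $\|g\|\le u_j$. Each such $g$ equals $(\lambda-\lambda_t^\circ)+g_t$ with $\|\lambda-\lambda_t^\circ\|\le2u_j$. By Assumption \ref{a3}, these functions have Rademacher average at most $2u_j\zeta+n^{-1/2}$.

The classes $\{v_tf_\pi/(4M)\}$ and $\{w_{T+1}f_\pi/(8M(1-\hat h_t))\}$ are bounded by one. By \eqref{eq:dudley}, their Rademacher averages are at most $C\kappa/\sqrt n$. For two classes bounded by one, the Rademacher average of the products is at most $C$ times the sum of their averages. This follows from $4bb'=(b+b')^2-(b-b')^2$ and the contraction inequality. Contraction also handles $R_{T+1}g^2$. Symmetrization now yields
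\[
\E F_j\le CM(u_j\zeta+\kappa/\sqrt n)\le Mu_j^2/64+CM(\zeta^2+\kappa/\sqrt n).
\]
By the Efron--Stein inequality, $\operatorname{Var}F_j\le CM^2/n$. Splitting the range of $\|g\|$ at the points $u_j$ gives
\[
\sup_g\{F(g)-M\|g\|^2/8\}\le Mu_0^2/32+\sup_{j\ge0}\{F_j-Mu_j^2/32\}.
\]
Using $(y-b)_+\le y^2/b$ for $b>0$, we bound the expectation of the last supremum by
\begin{align*}
&CM(\zeta^2+\kappa/\sqrt n)+\sum_j\E\big(F_j-\E F_j-Mu_j^2/64\big)_+\\
&\qquad\le CM(\zeta^2+\kappa/\sqrt n)+\sum_j\frac{CM}{nu_j^2}.
\end{align*}
Since $u_0^2\ge n^{-1/2}$, the final sum is at most $CM/\sqrt n$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\varepsilon>1$, use $\Reg(\hat\pi)\le2M$. Otherwise, Lemmas \ref{l:dec}--\ref{l:noise} and either Lemma \ref{l:plug} or Lemma \ref{l:bal} bound both $\max_{\hat\Pi}|\hat V_\pi-V_\pi|$ and $\sup_\Pi|V_\pi-V_{\bar\pi}|$. The uniform error is at most the sum of these two quantities, and the regret is at most twice that sum.
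\end{proof}

\begin{proof}[Proof of Lemma \ref{l:learn}]
Fix a finitely supported $Q$ and $u\le1$. Take $J$ members of $\cH_t$ whose pairwise $L_2(Q)$ distances lie in $(u,4u]$. The Kullback--Leibler divergence between Bernoulli laws with means $p,p'$ is at most $(p-p')^2/\{p'(1-p')\}$. The pairwise divergences for one observation are thus at most $16u^2/\eta$.

With $m=\lceil(8L/u^2)^{1/(2\beta)}\rceil$ observations, the estimator is within $u/2$ of the truth with probability at least $1/2$. In that case it identifies the true member. Fano's inequality gives
\[
\log J\le32mu^2/\eta+2\log2\le C'u^{2-1/\beta}.
\]
Each ball of radius $2u$ in $\cH_t$ is therefore covered by $\exp(C'u^{2-1/\beta})$ balls of radius $u$. Since $2-1/\beta<0$, iterating over dyadic radii bounds the uniform $L_2$ entropy of $\cH_t$ at radius $u$ by $C'u^{2-1/\beta}$.

As $\beta>1/4$, the uniform entropy integral up to radius $u$ satisfies $I(u)\le C'u^{2-1/(2\beta)}$. For a class bounded by one and of $L_2$ radius $u\le1$, \cite[Theorem 2.1]{VW} bounds the Rademacher average by $C\{I(u)/\sqrt n+I(u)^2/(u^2n)\}$. For $u\ge n^{-\beta}$, this is at most $C'un^{-\beta}$. The localized class does not grow beyond $u=1$, so the claim follows.
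\end{proof}

\begin{proof}[Proof of Corollary \ref{coro}]
We have $Kr_e^2\le T$ with probability tending to one, and $r_er_\mu=o_P(n^{-1/2})$. In case (i), we may lower the learning exponent into $(1/4,1/2)$. Lemma \ref{l:learn} and \eqref{eq:basic} then give $\mathcal B=o_P(n^{-1/2})$. In case (ii), this is immediate. Apply Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We drop the index $k$. The initial state includes a label $j_0\in\{1,\dots,d\}$ and a time $t_0$. For each set of labels, $\Pi$ contains the policy that starts at $t_0$ if $j_0$ is in the set, and otherwise never starts. It suffices to prove each term of (a) separately.

We specify only the observed laws. Generating their variables in temporal order from independent noises provides potential outcomes that satisfy Assumption \ref{a1}. In Steps 1--5 we fix $j_0=1$, so the learner chooses between starting at $t_0$ and never starting. Let $\Delta$ be the value of never starting minus that of starting at $t_0$.

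\emph{Step 1: a family of laws.}
The initial state records a window $t_0\le t_1<T$. A variable $X$, uniform on $J$ points, is revealed at time $t_0$. A sign $Z$ is revealed at time $t_1+1$. Under a reference law, $Z$ is uniform, $\sigma$ has constant hazard $p=1/(4T)$, and the window, $X$, $Z$ and $\sigma$ are independent. Put
\[
\psi=(1-p)^{-(t_1-t_0+1)}-1\le\tfrac13,\qquad
\phi=\one\{t_0\le\sigma\le t_1\}-\psi\one\{\sigma>t_1\}.
\]
Given the window, $\phi$ has mean zero. For $\alpha\le1/8$, $\theta\in\{\pm1\}$ and $\omega\in\{\pm1\}^J$, let $P_{\theta,\omega}$ have density
\begin{equation}\label{eq:dens}
1+\omega_X\big(\theta\alpha\phi+\tfrac14Z\one\{\sigma\ge t_0\}\big)\ \ge\ \tfrac58
\end{equation}
with respect to the reference law. The outcome takes values $\pm M$. Its conditional mean is a function $y(\sigma,Z)$ that does not depend on $(\theta,\omega)$.

Write $\epsilon=\theta\alpha\omega_X$. The hazard equals $p$ outside the window. Inside it,
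\[
\frac1{h_t}=4T\Big\{1-\frac{\epsilon}{(1+\epsilon)(1-p)^{t-t_0}}\Big\},
\qquad\text{so}\qquad\Big|\frac1{h_t}-\frac1p\Big|\le8T\alpha\le T .
\]
Thus overlap holds. We supply $\hat e_t=p$. Given $\sigma\ge t_0$, the variable $X$ is still uniform. Given the window, and for $t$ inside it,
\begin{equation}\label{eq:Z}
\begin{aligned}
\E[Z\mid X,\sigma=t]&=\frac{\omega_X}{4(1+\epsilon)}=\frac{\omega_X-\theta\alpha}{4(1-\alpha^2)},\\
\E[Z\mid X,\sigma>t_1]&=\frac{\omega_X}{4(1-\epsilon\psi)}=\frac{\omega_X+\theta\alpha\psi}{4(1-\alpha^2\psi^2)} .
\end{aligned}
\end{equation}

\emph{Step 2: the sign $\theta$ cannot be tested.}
Draw $\theta$ and $\omega$ uniformly, and condition on the $n$ values of $X$. For each $\theta$, the mixture over $\omega$ factorizes over the $J$ cells. A cell with one observation has the reference law, because \eqref{eq:dens} averages to one over $\omega_X$.

For fixed $\omega_X$, the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between the two values of $\theta$ is at most $2\alpha^2$ per observation. By subadditivity and convexity, a cell with $m\ge2$ observations contributes at most $2m\alpha^2$. The expected number of observations that share a cell is at most $n^2/J$. The two mixtures are therefore within total variation distance $(2n^2\alpha^2/J)^{1/2}$.

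Call $\omega$ \emph{good} if its average satisfies $|\bar\omega|\le\alpha/24$. Suppose that
\begin{equation}\label{eq:J}
J\ge32n^2\alpha^2,\qquad J\alpha^2\ge4608 .
\end{equation}
Then every test of $\theta$ errs with probability at least $3/8$. By Chebyshev's inequality, $\omega$ is good with probability at least $7/8$. Consequently, if $\theta\Delta\ge\Delta_0>0$ for all good $\omega$, every learner has expected regret at least $\Delta_0/4$ under some $P_{\theta,\omega}$ with $\omega$ good. For part (a), we take $J$ large enough to satisfy \eqref{eq:J}.

\emph{Step 3: the signal term.}
Let $s'=\min\{\bar s,M/T\}$, and take
\[
t_0=1,\quad t_1=\lfloor T/2\rfloor,\quad
y=s'(\sigma-t_1-1)_+Z,\quad \alpha=\bar r_e/(8T).
\]
Then $r_e\le\bar r_e$. For $t\le T+1$, the function $\mu_t=s'(t-t_1-1)_+Z$ is known and is determined one period ahead. Hence $\mu_t^{\rm next}=\mu_{t+1}$, $\delta_t^+=0$ and $|\delta_t|\le s'$. Since $\psi\ge t_1p\ge1/12$, \eqref{eq:Z} gives, for good $\omega$,
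\begin{equation}\label{eq:gap}
\theta\Delta=s'(T-t_1)\frac{\theta\bar\omega+\alpha\psi}{4(1-\alpha^2\psi^2)}\ge\frac{s'T\alpha}{192}.
\end{equation}
Step 2 yields the lower bound $c\bar r_es'$. This step used only $\bar r_e\le T$.

\emph{Step 4: part (b).}
Let $\beta'=\beta/(1-2\beta)$. Let $\cH_1$ consist of the functions of $X\in[0,1]$, with values in $[1/8,1]$, that are $\beta'$-H\"older with constant one. Let $\cH_2=\{1/4\}$. A histogram with $B$ equal bins has risk $O(B^{-2\beta'}+B/m)$ under every covariate law \cite[Chapter 4]{GKKW}. Taking $B\asymp m^{1/(1+2\beta')}$ shows that $\cH_1$ is learnable with exponent $\beta$.

Use the design of Step 3 with $T=2$ and $s'=M/2$, but now take
\[
\alpha=n^{-2\beta}/8,\qquad J=\lceil n^{2-4\beta}/2\rceil,\qquad X\in\{1/J,\dots,1\}.
\]
Since $\beta<1/4$, \eqref{eq:J} holds for large $n$. On the grid, the values $\lambda_1=(1+\theta\alpha\omega_X)/4$ differ by at most $\alpha/2\le J^{-\beta'}$. They therefore extend to a member of $\cH_1$. Also $r_e\le16\alpha=2n^{-2\beta}$. Now \eqref{eq:gap} and Step 2 give (b).

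\emph{Step 5: the product term.}
Let $t_0=t_1$ be uniform on $\{1,\dots,T-1\}$, and take
\[
y=bZ,\qquad b=\bar r_\mu\sqrt{T-1}\le M,\qquad
\alpha=\frac{\bar r_e\sqrt{T-1}}{8T}\le\frac18 .
\]
Supply $\hat\mu_t=bZ\one\{t>t_0\}$. Both $\hat\mu_t$ and $1/\hat e_t$ are exact unless $t=t_0$, where their errors are at most $b$ and $8T\alpha$. Since $\mathbb P(t_0=t)\le1/(T-1)$, we have $r_\mu\le\bar r_\mu$ and $r_e\le\bar r_e$. By \eqref{eq:Z},
\[
-\theta\delta_{t_0}=\frac{b\alpha(1+\psi)}{4(1+\epsilon)(1-\epsilon\psi)}\in\Big[\frac{b\alpha}8,\ b\alpha\Big].
\]
If $t_0>1$ and $\omega$ is good, then $|\delta_{t_0-1}|=b|\bar\omega-\theta\alpha|/\{4(1-\alpha^2)\}\le b\alpha$. All other advantages vanish. Thus $s\le b\alpha\le\bar r_e\bar r_\mu\le\bar s$. Moreover,
\[
\theta\Delta=-\theta\,\E_0\delta_{t_0}\ge b\alpha/8\ge\bar r_e\bar r_\mu/128,
\]
and Step 2 applies.

\emph{Step 6: the sampling term.}
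Let $u=\sqrt{Td/(\eta n)}\le1$. Take $t_0=1$, a uniform label $j_0$, and the known constant hazard $2\eta/T$. For $\omega\in\{\pm1\}^d$, let $Y=\pm M$ have conditional mean $Mu\,\omega_{j_0}\one\{\sigma=1\}/4$. Supply $\hat\mu=0$. Then $r_e=0$, and $r_\mu$ and $s$ are at most $Mu$.

Flipping one sign changes the law of the sample by Kullback--Leibler divergence at most
\[
n\cdot\frac{2\eta}{Td}\cdot3(u/4)^2=\frac38 .
\]
By Pinsker's inequality, the total variation distance is below $1/2$. Under uniform $\omega$, each label is therefore decided wrongly with probability at least $1/4$. Each such error costs $Mu/(4d)$, so the average regret is at least $Mu/16$.
\end{proof}

\end{document}
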